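# Which Misspecifications of the Variance of a Diffusion Can Be Detected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous scalar price process is observed without noise at the times $i/n$ in $[0,1]$. A smooth, bounded, nondegenerate and identified parametric model for its variance is to be tested, and the true variance may be any bounded adapted process. We consider misspecifications whose $L^2$ size tends to zero at a polynomial rate slower than $n^{-1/2}$, and determine exactly which rescaled local laws, or shapes, can escape detection. They are the laws of the drifts that can be added to a Brownian motion without changing its distribution. One test detects every other shape. Each shape in the exceptional set is realized by a sequence of models, depending on $n$, whose observations have exactly a null distribution. For autocovariances the criterion is explicit: the Laplace transform must take its values in a fixed disc. This gives an exact detection threshold for every continuous correlation function.

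## 1. Introduction

The price of a derivative asset depends on the model adopted for the variance of the underlying price. It therefore matters what has been learned when such a model survives a specification test. Corradi and White (1999) studied the testing problem for a diffusion observed at high frequency over a fixed time span. They compared parametric estimators with kernel estimators such as that of Florens-Zmirou (1993), and obtained tests that are consistent against both time dependent and state dependent alternatives. Their aim was power against arbitrary misspecification. Consistency, however, does not tell us which errors may remain after a test based on $n$ observations has been passed.

We answer this question without assuming that the true variance is smooth, Markovian or a semimartingale. Let $f_t$ be the relative error of the best fitting parametric variance, and let $\rho_n$ be its $L^2$ norm. The error and the sampling noise have comparable effects over stretches of about $4/\rho_n^2$ observations. We call the empirical law of $f/\rho_n$ on such stretches the *shape* of the misspecification.

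Our main result, Theorem 3.1, holds under Assumption A below, for all polynomial rates $\rho_n$ strictly between $n^{-1/2}$ and $1$. It identifies a set $\mathcal H$ of shapes with two properties. A single test, which does not use $\rho_n$, detects every misspecification whose shape stays away from $\mathcal H$. Every shape in $\mathcal H$ is realized by models under which the observations have exactly a null distribution, so that no test has power exceeding its size. These models depend on $n$, and their variance reacts to past squared returns.

Theorem 4.1 makes the second order content of the result explicit. A rescaled autocovariance can escape detection if and only if its Laplace transform maps the right half-plane into the disc $|w-\frac12|\le\frac12$. For example, suppose that the autocovariance of $f$ is asymptotically a mixture of decaying exponentials. The threshold is then reached when the long run variance of $f$ equals $8/n$.

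Earlier work on power gives rates or constants over classes of alternatives. The test of Dette and von Lieres und Wilkau (2003) detects $L^2$ deviations at rate $n^{-1/4}$, and that of Dette and Podolskij (2008) detects fixed directions at rate $n^{-1/2}$. For the related problem of a constant beta, Reiß, Todorov and Tauchen (2015) obtain the classical minimax rates described in Ingster and Suslina (2003). Brutsche and Riepl (2026) find sharp sup-norm constants for testing constancy of a non-random variance. The closest work is Bull (2017), who stresses that the misspecification may depend on past noise, and obtains near-optimal sup-norm rates against semimartingale alternatives. None of these papers describes the set of undetectable alternatives.

Brigo and Mercurio (2000) construct prices with different variances and the same law on a grid, by means of very large drifts between observations. Our drifts obey a fixed growth bound, and they are zero when the null is a constant variance. Drifts that leave the law of a Brownian motion unchanged are familiar from noncanonical representations (Jeulin and Yor, 1990; see also Lowther, 2020) and from the innovations theorem (Fujisaki, Kallianpur and Kunita, 1972). The disc condition has the form of the bounded real condition of linear systems theory (e.g. Lindquist and Picci, 2015). Our construction uses the transformation of Rosenblatt (1952) and the embedding of Bass (1983). What is new is the proof that these objects mark the exact limit of specification testing.

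Section 2 introduces the test. Section 3 characterizes the shapes that can escape detection. Section 4 gives the disc criterion and the thresholds that follow from it, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2. Testing Against Arbitrary Heteroskedasticity

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and put $t_i=i/n$, $I_i=(t_{i-1},t_i]$ and $\ell=\log n$. The parametric variance is $v(t,x,\theta)$, where $\theta$ ranges over a compact subset $\Theta$ of a Euclidean space. The initial value $x_0$ is fixed.

**ASSUMPTION A**

(i) The function $v$ takes values in a compact subset of $(0,\infty)$. It is the restriction of a function on the whole Euclidean space whose first and second derivatives are bounded and continuous.

(ii) For every continuous path $x$ of unbounded variation with $x(0)=x_0$,
$$\iota(x):=\inf_{\theta\ne\theta'}\frac{\|v(\cdot,x(\cdot),\theta)-v(\cdot,x(\cdot),\theta')\|}{|\theta-\theta'|}>0 .$$

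Part (ii) holds for a constant variance and for $v=\theta v_0(t,x)$. It also holds for $v=\sum_j\theta_jv_j(x)$ with linearly independent real analytic $v_j$.

We consider the following data generating processes (DGPs). The constant $K$ is fixed and sufficiently large in relation to $v$ and $x_0$.

**DGP 2.1 (arbitrary heteroskedasticity):** On some filtered space carrying an $(\mathcal F_t)$-Brownian motion $W$,
$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad X_0=x_0,$$
where $b$ and $\sigma$ are progressively measurable, $|b_t|\le K(1+|X_t|)$ and $0\le\sigma_t\le K$. We denote the class of these DGPs by $\mathcal P$.

**DGP 2.2 (correct specification):** In addition, $\sigma_t^2=v(t,X_t,\theta_0)$ for some $\theta_0\in\Theta$. These DGPs form the null hypothesis $\mathcal P_0$.

We observe $X_{t_0},\dots,X_{t_n}$. Define
$$f^\theta_t=\frac{\sigma_t^2}{v(t,X_t,\theta)}-1,\qquad \bar f_i^\theta=n\int_{I_i}f_t^\theta\,dt,\qquad Z_i^\theta=\frac{n(X_{t_i}-X_{t_{i-1}})^2}{v(t_{i-1},X_{t_{i-1}},\theta)}-1 .$$
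These are set to zero for $t\notin[0,1]$ and for $i\notin\{1,\dots,n\}$. Let $\theta^*$ be a measurable minimizer of $\|f^\theta\|$. We call $f=f^{\theta^*}$ the *misspecification*.

For real sequences $x,y$ and complex $|z|<1$, put
$$\langle x,y\rangle=\frac1n\sum_ix_iy_i,\qquad R_z(x,y)=\frac1n\sum_i\sum_{j\ge1}z^jx_iy_{i-j},\qquad e(z)=\frac{\ell^3}{\sqrt{n(1-|z|)}} .$$
Let $D_n=\{z:|z|\le1-\ell^6/n\}$, which is the set on which $e(z)\le1$.

For a path $x\in C[0,\infty)$, write $x^{(t)}=x(t+\cdot)-x(t)$. Its *local law* over $[0,\lambda]$ is the probability measure
$$\mathcal L_\lambda(x)=\frac1\lambda\int_0^\lambda\delta_{x^{(t)}}\,dt .$$
We metrize weak convergence by $d(L,L')=\sum_k2^{-k}|\int H_k\,d(L-L')|$. Here $(H_k)$ is a convergence determining sequence such that $|H_k|\le1$ and $H_k$ is 1-Lipschitz for the supremum norm on $[0,k]$.

Let $S_J^\theta$ be the linear interpolation of the values $S_J^\theta(m/J)=(2J)^{-1/2}\sum_{i\le m}Z_i^\theta$. Let $B_J$ be the same path built from an infinite sequence of independent centered $\chi_1^2$ variables. The measure $Q_J=E\,\mathcal L_{n/J}(B_J)$ depends only on $J$, and it tends to Wiener measure as $J\to\infty$.

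We say that $\theta$ is *retained* if
$$|\langle Z^\theta,Z^\theta\rangle-2|\le e(0),\qquad |R_z(Z^\theta,Z^\theta)|\le e(z)\quad\text{for all }z\in D_n,\tag{2.1}$$
$$d\big(\mathcal L_{n/J}(S_J^\theta),Q_J\big)\le1/\ell\quad\text{for all integers }1\le J\le n/\ell^{10}.\tag{2.2}$$
The test accepts the specification if some $\theta$ is retained, and rejects it otherwise. Condition (2.1) checks the autocovariances of squared residuals, as in McLeod and Li (1983), with geometric weights of the kind used by Andrews and Ploberger (1996).

**THEOREM 2.1**

Let Assumption A hold.

(i) Uniformly over $\mathcal P_0$, the true parameter is retained with probability tending to one.

(ii) Put $\Gamma^\theta(z)=\frac12\langle\bar f^\theta,\bar f^\theta\rangle+R_z(\bar f^\theta,\bar f^\theta)$. With probability tending to one, uniformly over $\mathcal P$, every retained $\theta$ satisfies
$$|\Gamma^\theta(z)|\le2\big(1+e(z)\big)\sqrt{\operatorname{Re}\Gamma^\theta(z)}+2e(z)+2\|f^\theta\|+\|f^\theta\|^2\quad\text{for all }z\in D_n.\tag{2.3}$$

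(iii) For every fixed $P\in\mathcal P$, $P(\text{the test accepts and }\|f\|>0)\to0$. □

## 3. The Misspecifications That Can Escape Every Test

Fix $\gamma\in(0,\frac12)$ and integers $J_n$ with $n^\gamma\le J_n\le n^{1-\gamma}$. Put
$$\rho_n=2/\sqrt{J_n},\qquad\lambda_n=n/J_n=n\rho_n^2/4 .\tag{3.1}$$
A sequence $P_n\in\mathcal P$ has *size* $\rho_n$ if $\|f\|/\rho_n\to1$ in $P_n$-probability. The rescaled misspecification and its empirical shape are
$$a_n(u)=\frac{f_{u/\lambda_n}}{\rho_n},\qquad A_n(u)=\int_0^ua_n(s)\,ds,\qquad L_n=\mathcal L_{\lambda_n}(A_n).$$

A *shape* is the law of a process $A=\int_0^\cdot a_s\,ds$ with stationary increments and $E\int_0^1a_s^2\,ds\le1$. A shape is *hidden* if $A$ can be realized as an adapted process on a filtered space carrying a Brownian motion $B$ of that filtration, in such a way that
$$Y=B+\sqrt2\,A\quad\text{has the law of a Brownian motion.}\tag{3.2}$$
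Let $\mathcal H$ be the set of hidden shapes.

The basic example of (3.2) is the Ornstein–Uhlenbeck process
$$a_t=-\sqrt2\,c\int_{-\infty}^te^{-c(t-u)}\,dB_u,\qquad c>0.\tag{3.3}$$
Its covariance is $ce^{-c|u|}$, and the transfer function from $dB$ to $dY$ is $(i\omega-c)/(i\omega+c)$, which has modulus one.

We can now state the main result.

**THEOREM 3.1**

Let Assumption A hold, and let $\rho_n$ be as in (3.1).

(i) The set $\mathcal H$ is closed. For every sequence $P_n\in\mathcal P$ of size $\rho_n$ and every $\varepsilon>0$,
$$P_n\big(\text{the test accepts and }d(L_n,\mathcal H)>\varepsilon\big)\to0 .$$

(ii) For every $\theta_0\in\Theta$ there is a $P^0\in\mathcal P_0$ with parameter $\theta_0$ such that the following holds. For every $L\in\mathcal H$ there is a sequence $P_n\in\mathcal P$ of size $\rho_n$ for which $L_n\to L$ in probability and, for every $n$,
$$(X_{t_0},\dots,X_{t_n})\ \text{has the same law under }P_n\text{ as under }P^0.\tag{3.4}$$
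If $v(\cdot,\cdot,\theta_0)$ is constant, then $X$ is a martingale under $P^0$ and under each $P_n$. □

Thus a test of asymptotic level less than one can be consistent against all sequences of size $\rho_n$ and limiting shape $L$ if and only if $L\notin\mathcal H$. The test of Section 2 achieves this for all such $L$ and all such $\rho_n$ at once. Part (ii) is an existence statement: other models with the same hidden shape may well be detectable.

## 4. An Explicit Criterion and Exact Thresholds

The realized autocovariance of the rescaled misspecification is
$$r_n(u)=\frac1{\lambda_n}\int a_n(t+u)a_n(t)\,dt .$$
For a covariance function $r$ and $\operatorname{Re}p>0$, write $\hat r(p)=\int_0^\infty e^{-pu}r(u)\,du$. The *disc condition* is
$$|\hat r(p)|^2\le\operatorname{Re}\hat r(p),\quad\text{that is}\quad|\hat r(p)-\tfrac12|\le\tfrac12,\qquad\text{for all }\operatorname{Re}p>0 .\tag{4.1}$$

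**THEOREM 4.1**

Let Assumption A hold, and let $\rho_n$ be as in (3.1).

(i) For every sequence $P_n$ of size $\rho_n$, every $p$ with $\operatorname{Re}p>0$ and every $\varepsilon>0$,
$$P_n\big(\text{the test accepts and }|\hat r_n(p)|^2>\operatorname{Re}\hat r_n(p)+\varepsilon\big)\to0 .$$

(ii) Let $r$ be a continuous covariance function with $r(0)\le1$. The centered stationary Gaussian process with covariance $r$ has a hidden shape if and only if (4.1) holds. In that case there is a sequence $P_n$ of size $\rho_n$ satisfying (3.4) for which $\hat r_n(p)\to\hat r(p)$ in probability for every $p$. □

For a continuous correlation function $r$, define
$$\kappa(r)=\inf_{\operatorname{Re}p>0}\operatorname{Re}\frac1{\hat r(p)} .$$
We say that $f$ has *correlation $r$ on the time scale $\tau_n$* if $\|f\|^{-2}\int f_{t+u\tau_n}f_t\,dt\to r(u)$ in probability for each $u$.

**COROLLARY 4.2**

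In the setting of Theorem 4.1, suppose that $n\rho_n^2\tau_n/4\to c\in(0,\infty)$.

(i) If $c>\kappa(r)$, the test rejects with probability tending to one under every sequence of size $\rho_n$ with correlation $r$ on the time scale $\tau_n$.

(ii) If $c\le\kappa(r)$, some sequence with these properties satisfies (3.4).

(iii) If $r$ is a mixture of the functions $e^{-s|u|}$, $s>0$, then $\kappa(r)=1/\int_0^\infty r(u)\,du$.

(iv) For every $r$, $\kappa(r)\le\limsup_{u\downarrow0}(1-r(u))/u$. □

In case (iii), the threshold is $\rho_n^2\tau_n\int_{\mathbb R}r\sim8/n$. The family $r(u)=\exp(-|u|^{2H})$ shows the role of roughness. For $0<H\le\frac12$ we have $\kappa(r)=1/\int_0^\infty r$, which equals one at $H=\frac12$. For $\frac12<H\le1$ we have $\kappa(r)=0$.

Our last result shows that unconditional heteroskedasticity cannot hide at this scale. It also shows that the shape carries more information than the autocovariance.

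**PROPOSITION 4.3**

(i) In Theorem 4.1(i), suppose that $\sigma$ is non-random and that $v$ does not depend on $x$. Then $P_n(\text{the test accepts and }|\hat r_n(p)|>\varepsilon)\to0$.

(ii) Let $a$ be stationary and mean square continuous, with $0<Ea_0^2\le1$. If $(E|a_h-a_0|^q)^{1/q}=o(\sqrt h)$ as $h\downarrow0$ for some $q>1$, then its shape is not hidden. □

Part (ii), with $q=3/2$, applies to every stationary finite state Markov chain. A symmetric two-state regime switching error is therefore detected for every $c>0$. A Gaussian error with the same correlation $e^{-|u|}$ can escape every test when $c\le1$.

## 5. Conclusions

Over the range (3.1), the shapes and autocovariances that can survive every specification test are exactly those that can survive the test of Section 2. The construction in Lemma A.4 explains what these errors are. To first order, each is the difference between a variance and its best forecast from past returns.

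We have not treated price jumps or observation noise, and the shape does not record structure on time scales much shorter than $1/\lambda_n$. The logarithmic critical values were chosen to keep the proofs short, and would need calibration in practice.

## Appendix

Unless stated otherwise, $C$ denotes a constant depending only on $K$, $v$, $\Theta$ and $x_0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$, uniformly over $\mathcal P$. We continue $W$ independently past time one. We put $\xi_i=\sqrt n(W_{t_i}-W_{t_{i-1}})$ and $\eta_i=\xi_i^2-1$, and we build $B_J$ from the $\eta_i$.

Let $U$ be a continuous local martingale with $U_0=0$. The exponential inequality, applied at dyadic levels of $[U]$, shows that outside an event of probability $C\ell e^{-\ell^2/4}$,
$$\sup_{u\le t}|U_u|\le\ell\big([U]_t^{1/2}+n^{-10}\big)\quad\text{whenever }[U]_t\le n^{10}.\tag{A.1}$$
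We may thus apply (A.1) to polynomially many martingales at once. Let $M=\int\sigma\,dW$. By (A.1) and Gronwall's inequality, w.o.p. $\sup_t|X_t|\le C\ell$ and, for $t,u\in[0,1]$,
$$|X_t-X_u|+|M_t-M_u|+|W_t-W_u|\le C\ell\,(|t-u|\vee n^{-1})^{1/2}.\tag{A.2}$$

Write $v_{i-1}=v(t_{i-1},X_{t_{i-1}},\theta)$ and suppress $\theta$. By Itô's formula,
$$N_i:=Z_i-\bar f_i=\nu_i+\zeta_i,\qquad\nu_i=\frac{2n}{v_{i-1}}\int_{I_i}(M_t-M_{t_{i-1}})\,dM_t,\tag{A.3}$$
where $\zeta_i$ collects the effects of the drift and of the variation of $v$ over $I_i$. On the event just described, $|\zeta_i|\le C\ell^2/\sqrt n$, and the quadratic variation of $\nu_i$ is at most $C\ell^2$.

For real sequences define
$$(x,y)_z=\langle x,y\rangle+R_z(x,y)+\overline{R_z(y,x)} .$$
This is the Toeplitz form whose symbol is a Poisson kernel. It is therefore nonnegative and satisfies the Cauchy–Schwarz inequality. Note that $(\bar f,\bar f)_z=2\operatorname{Re}\Gamma(z)$. By Parseval's identity,
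$$\frac1n\sum_{i\in\mathbb Z}\Big|\sum_{j\ge0}z^jy_{i\pm j}\Big|^2=\frac{(y,y)_z}{1-|z|^2}.\tag{A.4}$$

**LEMMA A.1**

W.o.p., for all $\theta\in\Theta$, $z\in D_n$ and $y\in\{Z^\theta,\bar f^\theta\}$,
$$|R_z(N^\theta,y)|\le C\ell^{-1}e(z)\big(1+(y,y)_z^{1/2}\big).$$
If every $f^\theta$ is non-random, the bound for $y=\bar f^\theta$ also holds for $|R_z(\bar f^\theta,N^\theta)|$.

*Proof.* Fix $(\theta,z)$. We have $R_z(N,y)=n^{-1}\sum_iN_iw_i$, where $w_i=\sum_{j\ge1}z^jy_{i-j}$ is $\mathcal F_{t_{i-1}}$-measurable. Apply (A.1) to the real and imaginary parts of $\sum\nu_iw_i$, and the Cauchy–Schwarz inequality to $\sum\zeta_iw_i$. This gives
$$|R_z(N,y)|\le C\ell^2n^{-1}\Big(\sum|w_i|^2\Big)^{1/2}+n^{-10},$$
and (A.4) yields the claim. On the event (A.2), both $R_z(N,y)$ and $(y,y)_z$ are Lipschitz in $(\theta,z)$ with constants polynomial in $n$. A net of polynomial cardinality therefore gives uniformity. For the last assertion, use the non-random weights $w_i=\sum_{j\ge1}z^j\bar f_{i+j}$. □

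**LEMMA A.2**

Let $\lambda=n/J$ and $u\ge0$. Let $G$ be a measurable process with $|G_t|\le1$, such that $G_t$ is measurable with respect to $\mathcal F_{(t+u-1/J)^+/\lambda}$. Put
$$\Delta_t=G_t\big\{H_k(B_J^{(t+u)})-EH_k(B_J^{(t+u)})\big\}.$$
Then $|\lambda^{-1}\int_0^\lambda\Delta_t\,dt|\le C\ell\sqrt{k/\lambda}$ outside an event of probability $2e^{-\ell^2}$.

*Proof.* We may assume that $k+2\le\lambda$. For each $s\in[0,k+2)$, the variables $\Delta_{s+j(k+2)}$ are martingale differences bounded by 2. By Azuma's inequality, their sum over the times in $[0,\lambda]$ is sub-Gaussian with variance proxy $8\lambda/(k+2)$. By Jensen's inequality, the same is true of the average of these sums over $s$. That average equals $(k+2)^{-1}\int_0^\lambda\Delta_t\,dt$. □

**PROOF OF THEOREM 2.1**

(i) Take $\theta=\theta_0$, so that $N=Z$. By (A.1) and (A.2), w.o.p.
$$|Z_i-\eta_i|\le C\ell^2(1+|\xi_i|)/\sqrt n\le C\ell^3/\sqrt n .$$
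Hence $\langle Z,Z\rangle=2+O_p(\ell^2/\sqrt n)$. Since $(Z,Z)_z\le\langle Z,Z\rangle+2|R_z(Z,Z)|$ and $e(z)\le1$, Lemma A.1 gives $|R_z(Z,Z)|\le Ce(z)/\ell$. This proves (2.1).

For $J\le n/\ell^{10}$ and $t\le n/J-k$, the paths $S_J^{(t)}$ and $B_J^{(t)}$ differ on $[0,k]$ by at most $Ck\ell^3\sqrt{J/n}\le Ck/\ell^2$. The remaining values of $t$ form a fraction at most $k/\ell^{10}$. Apply Lemma A.2 with $G=1$ and $u=0$, for all such $J$ and all $k\le\ell$. The left side of (2.2) is then at most $C/\ell^2$.

(ii) For retained $\theta$ we have $\langle Z,Z\rangle\le3$ and $(Z,Z)_z\le2+3e(z)$. Since $Z=\bar f+N$,
$$(Z,\bar f)_z=\Gamma(z)+\langle Z,\bar f\rangle-\tfrac12\langle\bar f,\bar f\rangle+R_z(N,\bar f)+\overline{R_z(Z,Z)}-\overline{R_z(N,Z)} .$$
The left side has modulus at most $\{(2+3e(z))\,2\operatorname{Re}\Gamma(z)\}^{1/2}$. Now (2.3) follows from (2.1), Lemma A.1 and $\langle\bar f,\bar f\rangle\le\|f^\theta\|^2$.

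(iii) Since $f^\theta$ is bounded, (2.3) implies that $|\Gamma^\theta(z)|\le C$ on $D_n$. Take $z=1-\ell^6/n$ and write $|y|_n=\langle y,y\rangle^{1/2}$. By (A.4), the sequence $(1-z)\sum_{j\ge0}z^j\bar f^\theta_{i-j}$ has norm at most $C\ell^3/\sqrt n$. Subtracting it from $\bar f^\theta$ shows that, for retained $\theta$ and every sequence $y$,
$$|\langle\bar f^\theta,y\rangle|\le\frac{C\ell^3}{\sqrt n}|y|_n+\|f^\theta\|\,(1-z)\sum_{j\ge0}z^j|y_{\cdot+j}-y|_n .\tag{A.5}$$
Take $y=\bar f^\theta$. On each path, $\{f^\theta:\theta\in\Theta\}$ is compact in $L^2(\mathbb R)$. Hence, uniformly in $\theta$, the right side tends to zero and the left side tends to $\|f^\theta\|^2\ge\|f\|^2$. This proves (iii). □

The next lemma lets us pass between a retained parameter and $\theta^*$.

**LEMMA A.3**

Suppose that $\|f\|=O_p(\rho_n)$ under $P_n\in\mathcal P$. Then $\|f^\theta-f\|/\|f^\theta\|\to0$ in probability, uniformly over retained $\theta$ with $\|f^\theta\|\ge\rho_n/2$.

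*Proof.* The laws of $(X,M,[M])$ are tight. In any weak limit, $X-M$ is Lipschitz and $M$ is a continuous martingale with $[M]_1\ge\inf v>0$, so $X$ has unbounded variation. By Assumption A, $\iota$ is continuous in the supremum norm and positive on such paths. Hence $P_n(\iota(X)\ge1/\ell)\to1$.

Put $w=\|f^\theta\|$ and $g_t=v(t,X_t,\theta^*)/v(t,X_t,\theta)-1$, so that $f^\theta=f+g+fg$. Since $g$ is bounded and $\|f\|\le w$, we have $\|g\|\le Cw$. Therefore $|\theta-\theta^*|\le C\ell w$, and by (A.2),
$$\sup_t|g_t|\le C\ell w,\qquad|g_t-g_u|\le C\ell^2w\,(|t-u|\vee n^{-1})^{1/2}.$$
In particular $\|fg\|=o_p(w)$. The sequence $\bar g$ of interval averages of $g$ satisfies $|\bar g_{\cdot+j}-\bar g|_n\le C\ell^2w\sqrt{j/n}$. Using (A.5) with $y=\bar g$, we obtain
$$\Big|\int_0^1f^\theta_tg_t\,dt\Big|\le C\big(\ell^3w/\sqrt n+w^2/\ell\big)=o(w^2).$$
Consequently $\|f\|^2=w^2+\|g\|^2+o_p(w^2)$. As $\|f\|\le w$, this forces $\|g\|=o_p(w)$. □

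**PROOF OF THEOREM 3.1(i)**

Write $J=J_n$ and $\lambda=\lambda_n$, and define $A_n^\theta$ from $f^\theta$ as $A_n$ was defined from $f$.

*Step 1.* Let $F^\theta=S_J^\theta-B_J-\sqrt2A_n^\theta$. We claim that, for each $k$,
$$\frac1\lambda\int_0^{\lambda-k}\sup_{u\le k}|F^\theta(t+u)-F^\theta(t)|^2\,dt\to0\tag{A.6}$$
in probability, uniformly over $\theta$ with $\|f^\theta\|\le2\rho_n$.

By (3.1), $\sqrt2A_n^\theta(m/J)=(2J)^{-1/2}\sum_{i\le m}\bar f_i^\theta$. Thus, up to an error $O(J^{-1/2})$, $F^\theta$ interpolates the sums $(2J)^{-1/2}\sum_{i\le m}(\nu_i-\eta_i+\zeta_i)$. The $\zeta_i$ contribute $O(k^2\ell^4J/n)$ to (A.6).

For $t\in I_i$, put $s_t=\sigma_t/\sqrt{v_{i-1}}$ and $m_t=\int_{t_{i-1}}^t(s_u-1)\,dW_u$. Put also $q_i=n^{-1}+n\int_{I_i}(s_t-1)^2dt$. Then
$$\nu_i-\eta_i=2n\int_{I_i}\big\{(W_t-W_{t_{i-1}})(s_t-1)+m_ts_t\big\}\,dW_t .$$
By (A.1), $|m_t|\le C\ell\sqrt{q_i/n}$, so $\nu_i-\eta_i$ has quadratic variation at most $C\ell^2q_i$. A second application of (A.1) gives $|\sum(\nu_i-\eta_i)|^2\le C\ell^4\sum q_i$ over every interval of indices. A net makes this uniform in $\theta$.

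Finally, $|s_t-1|\le|s_t^2-1|$ implies $n^{-1}\sum_iq_i\le C(\|f^\theta\|^2+\ell^2/n)$. These terms therefore contribute $O(k\ell^4\rho_n^2)$ to (A.6), which proves the claim.

*Step 2.* Fix rationals $0\le u<u'$. Let $G$ be a Lipschitz functional, bounded by one, of a pair of paths on $[0,u]$. For fixed $\theta$ the process $f^\theta$ is adapted. Lemma A.2, a net in $\theta$ and Donsker's theorem give
$$\sup_\theta\Big|\frac1\lambda\int_0^\lambda G\big((A_n^\theta)^{(t)},B_J^{(t)}\big)\big\{H_k(B_J^{(t+u')})-EH_k(W)\big\}\,dt\Big|\to0\tag{A.7}$$
in probability. For each $u$ we use a countable family of such $G$ that contains the constant one and separates measures.

*Step 3.* Suppose that the probabilities in (i) stay bounded away from zero along a subsequence. Only countably many convergences in probability are involved in the size condition, Lemma A.3, (A.6) and (A.7). We may therefore choose one outcome in each of the events in (i) so that all of them hold along the chosen outcomes. Choose a retained $\theta_n$ at each outcome. By Lemma A.3, $\|f^{\theta_n}-f\|=o(\rho_n)$, so $L_n$ and $\mathcal L_\lambda(A_n^{\theta_n})$ have the same limit points.

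The joint local laws of $(A_n^{\theta_n},B_J)$ are tight. For the first component this follows from the $L^2$ bound on its derivative, and for the second from (A.7) with $G=1$. Let $(A,B)$ have a limit law. Its increments are stationary, and lower semicontinuity gives $E\int_0^1\dot A_s^2\,ds\le1$.

By (A.7), $B^{(u')}$ is a Brownian motion independent of $(A,B)$ on $[0,u]$. Letting $u'\downarrow u$ shows that $B$ is a Brownian motion in the filtration of $(A,B)$. By (2.2) and (A.6), $B+\sqrt2A$ has the Wiener law. Thus $L_n$ has a limit point in $\mathcal H$, which is a contradiction.

The same tightness argument applies to a sequence of pairs $(A,B)$ realizing hidden shapes, and all the defining properties pass to weak limits. Hence $\mathcal H$ is closed. □

For part (ii) we let $\mathcal F_0$ carry an infinite sequence of independent uniform variables. The first lemma turns any small predictable perturbation into one that is exactly undetectable.

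**LEMMA A.4**

Let $g_i$ be $\mathcal F_{t_{i-1}}$-measurable with $|g_i|\le K_1\delta$. Put $x_i=e^{g_i}\xi_i$ and $\hat g_i=E[g_i\mid x_1,\dots,x_{i-1}]$. There is a progressively measurable process $s$, with $0<s_t\le e^{2K_1\delta}$, such that the variables $\sqrt n\int_{I_i}s_t\,dW_t$ are independent standard normals and
$$n\,E\int_{I_i}\{s_t^2-1-2(g_i-\hat g_i)\}^2\,dt=O(\delta^4)$$
as $\delta\to0$. The implied constant depends only on $K_1$.

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\pi_i$ be the conditional law of $g_i$ given $x_1,\dots,x_{i-1}$, and set
$$h_i(x)=\Phi^{-1}\Big(\int\Phi(xe^{-g})\,\pi_i(dg)\Big).$$
Then $\Phi\circ h_i$ is the conditional distribution function of $x_i$. The variables $h_i(x_i)$ are therefore independent standard normals.

The function $h_i$ is odd. Since $\varphi\circ\Phi^{-1}$ is concave, Jensen's inequality gives
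$$0<h_i'(x)=\frac{\int e^{-g}\varphi(xe^{-g})\,\pi_i(dg)}{\varphi(h_i(x))}\le e^{K_1\delta}.$$
By oddness, $E[h_i(x_i)\mid\mathcal F_{t_{i-1}}]=0$. Itô's formula applied to $E[h_i(x_i)\mid\mathcal F_t]$ then yields
$$h_i(x_i)=\sqrt n\int_{I_i}s_t\,dW_t,\qquad s_t=E[e^{g_i}h_i'(x_i)\mid\mathcal F_t].$$

Both $h_i(x)$ and $xe^{-\hat g_i}$ lie between $xe^{-K_1\delta}$ and $xe^{K_1\delta}$. If $|x|\le\log(1/\delta)$, then $\varphi$ is comparable to $\varphi(x)$ on this interval, and a Taylor expansion about $\hat g_i$ gives
$$\Phi(h_i(x))=\Phi(xe^{-\hat g_i})+O\big(\delta^2(1+|x|^3)\varphi(x)\big).$$
Hence $h_i(x)=xe^{-\hat g_i}+O(\delta^2(1+|x|^3))$ for such $x$. The Gaussian tail controls the remaining values, so $E(h_i(x_i)-e^{g_i-\hat g_i}\xi_i)^2=O(\delta^4)$. By the Itô isometry, $nE\int_{I_i}(s_t-e^{g_i-\hat g_i})^2dt=O(\delta^4)$. Since $s$ is bounded, the claim follows. □

The second lemma approximates a drift satisfying (3.2) by perturbations for which the correction $\hat g_i$ is negligible.

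**LEMMA A.5**

Let $T$ be a positive integer. Let $a$ be predictable with $E\int_0^Ta_t^2dt<\infty$, and let $A=\int a$ satisfy (3.2). For every $\varepsilon>0$ there is a $K_1$ such that the following holds for all large $J$, with $\delta=J^{-1/2}$. There are $g_1,\dots,g_{TJ}$ as in Lemma A.4, built from $\xi_1,\dots,\xi_{TJ}$ and the uniform variables, and a coupling with $a$, for which
$$E\int_0^T\big(\delta^{-1}g_{\lceil Jt\rceil}-a_t\big)^2dt\le\varepsilon,\qquad E\sum_{i\le TJ}\hat g_i^2\le\varepsilon .$$

*Proof. Step 1: a finite system.* Given $\beta>0$, choose a simple predictable process $\alpha$ with $E\int_0^T(a-\alpha)^2\le\beta^2$. We take it equal to $\alpha_k$ on $((k-1)h,kh]$, where $T/h$ is an integer and each $\alpha_k$ has finitely many values. As $\beta\to0$, the processes $\alpha^2$ are uniformly integrable with respect to $dt\,dP$.

Let $y_k=Y_{kh}-Y_{(k-1)h}$, and let $\Pi_0$ be the law of $(\alpha_1,y_1,\alpha_2,y_2,\dots)$. Fix a version $\mathsf k_k$ of the conditional law of $\alpha_k$ given the preceding coordinates. Let $\Pi_1$ be the law obtained by drawing $\alpha_k$ from $\mathsf k_k$ and then $y_k$ from $N(\sqrt2h\alpha_k,h)$.

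We use the entropy inequality of Föllmer (1985; see also Lehec, 2013). It states that a Brownian motion with added adapted drift $u$ has relative entropy at most $\frac12E\int u^2$ with respect to Wiener measure. Apply it conditionally on each interval, with $u=\sqrt2(a-\alpha)$. By the chain rule, the relative entropy of $\Pi_0$ with respect to $\Pi_1$ is at most $\beta^2$. By Pinsker's inequality, their total variation distance is at most $\beta$.

*Step 2: keeping uniform integrability.* Let $\Lambda_k$ be the density of $\Pi_0$ with respect to $\Pi_1$ on the first $k$ pairs. Let $k^*$ be the first $k$ with $\Lambda_k<\frac12$, and put $\alpha_k'=\alpha_k1\{k\le k^*\}$. Since $\Pi_0(k^*<\infty)\le\frac12\Pi_1(k^*<\infty)$, we have $\Pi_1(k^*<\infty)\le2\beta$. Since both laws use the same $\mathsf k_k$,
$$E_{\Pi_1}\big[\alpha_k'^2\,1\{|\alpha_k'|>m\}\big]\le2E_{\Pi_0}\big[\alpha_k^2\,1\{|\alpha_k|>m\}\big]\quad\text{for all }m\ge0.\tag{A.8}$$

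Define $\Pi_2$ like $\Pi_1$, but draw $y_k$ from $N(\sqrt2h\alpha_k',h)$. The laws $\Pi_1$ and $\Pi_2$ agree up to $k^*$. Hence (A.8) also holds for $\Pi_2$, and the law of $(\alpha',y)$ under $\Pi_2$ is within $3\beta$ of $\Pi_0$ in total variation.

*Step 3: passing to squared returns.* Let group $k$ consist of the indices $\lfloor(k-1)hJ\rfloor<i\le\lfloor khJ\rfloor$. Recursively, draw $\alpha_k$ from $\mathsf k_k$, compute $\alpha_k'$, and set
$$g_i=\delta\alpha_k'\ \text{ on group }k,\qquad x_i=e^{g_i}\xi_i,\qquad y_k=(2J)^{-1/2}\sum_{i\in\text{group }k}(x_i^2-1).$$
For each of the finitely many values of $\alpha_k'$, the local limit theorem for $\chi^2$ variables shows that the conditional law of $y_k$ tends in total variation to $N(\sqrt2h\alpha_k',h)$. The joint law therefore tends in total variation to $\Pi_2$ as $J\to\infty$.

For large $J$ we can thus couple $\alpha'$ with the original $\alpha$ so that they agree with probability at least $1-4\beta$. Together with (A.8), this gives the first bound when $\beta$ is small and $J$ is then large. The displacement of the group boundaries by $O(1/J)$ is harmless because $\alpha'$ is bounded.

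*Step 4: the forecast is small.* Given all the $y_k$, the groups of $x_i$ are independent and uniform on spheres. The same is true when the $x_i$ are independent standard normals. In that case the $y_k$ tend in total variation to independent $N(0,h)$ variables, which by (3.2) is their law under $\Pi_0$. For large $J$, the law of $(x_i)$ is therefore within $4\beta$ of the standard normal law.

Regard $\hat g_i$ as a function of $x_1,\dots,x_{i-1}$ bounded by $K_1\delta$, and put
$$V_i=\sum_{j\le i}\hat g_j^2,\qquad V=V_{TJ},\qquad U=\sum_i\hat g_i(x_i^2-1)\,1\{V_{i-1}<1\}.$$
Under the standard normal law, $EU=0$. Under our law, $E[x_i^2-1\mid x_1,\dots,x_{i-1}]=2\hat g_i+O(\delta^2)$, so $EU\ge2E(V\wedge1)-o(1)$. Under both laws, $EU^2$ is bounded by an absolute constant for large $J$. Comparing the two means by the Cauchy–Schwarz inequality gives $E(V\wedge1)\le C\sqrt\beta+o(1)$.

Now let $J\to\infty$ and then $\beta\to0$. By (A.8), $EV\le E\sum g_i^2$ stays bounded, so $E\sqrt V\to0$. For every $m$,
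$$EV=E\sum_i\hat g_ig_i\le m\sqrt T\,E\sqrt V+(EV)^{1/2}\Big(E\sum_ig_i^2\,1\{|g_i|>m\delta\}\Big)^{1/2}.$$
By (A.8), the last factor is arbitrarily small in the limit when $m$ is large. Hence $EV\to0$. □

**PROOF OF THEOREM 3.1(ii)**

*Step 1.* Let $(A,B)$ realize $L$, and let $a$ be a predictable derivative of $A$. Suppose first that $E\int_0^1a^2=1$. Fix $T$ and $\varepsilon$, and take $J=J_n$, so that $\rho_n=2\delta$. Use independent copies of the construction in Lemma A.5 on successive blocks of $TJ$ observations, and set $g_i=0$ on the final incomplete block. Apply Lemma A.4, and put $\tilde a_n(u)=(s^2_{u/\lambda_n}-1)/\rho_n$ on $[0,\lambda_n]$.

Let $a^\circ$ be the concatenation of independent copies of $a$ restricted to $[0,T]$. The two lemmas give a coupling with
$$\limsup_n\frac1{\lambda_n}E\int_0^{\lambda_n}(\tilde a_n-a^\circ)^2\le4\varepsilon .\tag{A.9}$$
The number of blocks tends to infinity. By the law of large numbers, $\lambda_n^{-1}\int_0^{\lambda_n}(a^\circ)^2\to1$. For the same reason, the integral of $H_k$ under the local law of $\int a^\circ$ is eventually within $O(k/T)$ of $\int H_k\,dL$, the error coming from windows that meet two blocks.

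Suppose in addition that $a$ is stationary with continuous covariance $r$. The Laplace transform of the realized autocovariance of $a^\circ$ is
$$\frac1{\lambda_n}\iint_{0<t'<t<\lambda_n}e^{-p(t-t')}a^\circ_t\,a^\circ_{t'}\,dt\,dt' .$$
For fixed $p$, pairs of times in the same block contribute $\hat r(p)+O(1/T)$ in the limit. The other pairs contribute $O(1/T)$ in $L^1$.

All these quantities are continuous for the norm in (A.9), uniformly in $n$ on bounded sets. Let $T\to\infty$ and $\varepsilon\to0$ slowly with $n$, keeping $s\le2$, and take $s=1$ for finitely many small $n$. Then $s^2-1$ has size $\rho_n$ and limiting shape $L$. In the stationary case its limiting Laplace transform is $\hat r$.

If $E\int_0^1a^2<1$, toss a coin at time zero. With probability $q$, replace $a$ by the process (3.3), choosing $c$ so that the mixture has second moment one. The mixture still satisfies (3.2). Its shape differs from $L$ by $O(q)$. Since $|c/(p+c)|\le1$, its Laplace transform differs from $\hat r(p)$ by $O(q)$. We then let $q\to0$ slowly.

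*Step 2.* Let $\Psi(t,\cdot)$ be the inverse of $x\mapsto\int_{x_0}^xv(t,y,\theta_0)^{-1/2}dy$. Then $\partial_x\Psi=v(t,\Psi,\theta_0)^{1/2}$, the derivative $\partial_x^2\Psi$ is bounded, and $|\partial_t\Psi|\le C(1+|\Psi|)$. Define
$$X_t=\Psi(t,W_t)\ \text{ under }P^0,\qquad X_t=\Psi\Big(t,\int_0^ts_u\,dW_u\Big)\ \text{ under }P_n .$$
By Itô's formula, $P^0\in\mathcal P_0$ and $P_n\in\mathcal P$, with $f^{\theta_0}=s^2-1$ under $P_n$. The drifts vanish when $v(\cdot,\cdot,\theta_0)$ is constant. Lemma A.4 gives (3.4).

By (3.4) and Theorem 2.1(i), $\theta_0$ is retained with $P_n$-probability tending to one. Lemma A.3 then gives $\|f-f^{\theta_0}\|=o_p(\rho_n)$. The conclusions of Step 1 therefore hold for $f$. □

**PROOF OF THEOREM 4.1**

(i) Let $\theta$ be retained. Define $a_n^\theta$ and $r_n^\theta$ from $f^\theta$, and take $z=e^{-p/J_n}$. Then $e(z)=O(\ell^3/\sqrt{\lambda_n})\to0$. We have
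$$\hat r_n^\theta(p)=\frac1{\lambda_n}\iint_{t'<t}e^{-p(t-t')}a_n^\theta(t)a_n^\theta(t')\,dt\,dt' .$$
By (3.1), $\Gamma^\theta(z)/4$ is the same integral with the kernel $z^{\lceil J_nt\rceil-\lceil J_nt'\rceil}$. The two kernels differ by $O(J_n^{-1}e^{-(t-t')\operatorname{Re}p})$. Young's inequality and Lemma A.3 therefore give
$$\Gamma^\theta(z)=4\hat r_n(p)+o_p(1),\tag{A.10}$$
uniformly over retained $\theta$. Substituting in (2.3) yields $|\hat r_n(p)|^2\le\operatorname{Re}\hat r_n(p)+o_p(1)$.

(ii) Assume (4.1). The function $\pi^{-1}\operatorname{Re}\hat r$ is the Poisson integral of the spectral measure of $r$, and it is bounded. That measure therefore has a bounded density, and $r\in L^2$. The density is $\pi^{-1}\operatorname{Re}\hat r(i\omega)$, and (4.1) holds almost everywhere on the imaginary axis.

Let $B$ be a two-sided Brownian motion. Let $a'$ be an independent centered stationary Gaussian process with spectral density $\pi^{-1}(\operatorname{Re}\hat r-|\hat r|^2)(i\omega)\ge0$, and put
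$$a_t=-\sqrt2\int_{-\infty}^tr(t-u)\,dB_u+a_t' .$$
We use the filtration generated by all of $a'$ and the past increments of $B$. The process $a$ has spectral density $\pi^{-1}\operatorname{Re}\hat r(i\omega)$, so its covariance is $r$. The centered Gaussian process $Y=B+\sqrt2\int a$ has stationary increments with spectral density
$$\frac1{2\pi}|1-2\hat r|^2+\frac2\pi\big(\operatorname{Re}\hat r-|\hat r|^2\big)=\frac1{2\pi}.$$
Hence $Y$ is a Brownian motion and the shape is hidden. The proof of Theorem 3.1(ii) supplies $P_n$ with $\hat r_n\to\hat r$.

Conversely, if the Gaussian shape is hidden, that proof again supplies such a sequence $P_n$. By (3.4) and Theorem 2.1(i), the test accepts with probability tending to one. Part (i) then gives (4.1). □

**PROOF OF COROLLARY 4.2**

The function $r_c(u)=r(u/c)$ has Laplace transform $c\hat r(cp)$. It satisfies (4.1) if and only if $c\le\kappa(r)$. Since $\lambda_n\tau_n\to c$, the hypothesis in (i) implies $\hat r_n\to\hat r_c$ by dominated convergence. Theorem 4.1(i) now proves (i).

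For (ii), apply Theorem 4.1(ii) to $r_c$. Convergence of the Laplace transforms gives vague convergence of the spectral measures, in probability. Their masses tend to $1=r_c(0)$, so the convergence is weak. Hence $r_n\to r_c$ locally uniformly in probability, which gives the required correlation.

For (iii), suppose first that $\hat r(0):=\int_0^\infty r<\infty$. Then $\hat r(p)/\hat r(0)$ is an average of numbers $s/(p+s)$, each of which lies in the disc in (4.1). Hence $\operatorname{Re}(1/\hat r(p))\ge1/\hat r(0)$. Letting $p\downarrow0$ shows that the infimum equals $1/\hat r(0)$, and that it is zero when $\int_0^\infty r=\infty$.

For (iv), the function $\operatorname{Re}(1/\hat r)-\kappa(r)$ is nonnegative and harmonic, and it is asymptotic to $p$ as $p\to\infty$ along the reals. By the Herglotz representation it is at least $\operatorname{Re}p$. For real $p$ we thus have
$$\kappa(r)\le\frac1{\hat r(p)}-p=\frac{p^2\int_0^\infty e^{-pu}(1-r(u))\,du}{p\,\hat r(p)} .$$
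Let $p\to\infty$. □

**PROOF OF PROPOSITION 4.3**

(i) For retained $\theta$ and $z=e^{-p/J_n}$,
$$\Gamma(z)=\tfrac12\langle\bar f,\bar f\rangle+R_z(Z,Z)-R_z(N,Z)-R_z(\bar f,N).$$
Both $(Z,Z)_z$ and $(\bar f,\bar f)_z$ are bounded, by (2.1) and (2.3). Each term on the right therefore tends to zero, by (2.1) and Lemmas A.1 and A.3. Now use (A.10).

(ii) Suppose that (3.2) holds, and put $d_j=A_{jh}-A_{(j-1)h}$. The increments of $Y$ are uncorrelated, and those of $B$ are orthogonal to the past. Hence $E[d_3(Y_{2h}-Y_h)]=0$, which can be written as
$$\sqrt2\,E[d_3d_2]=-E[(d_3-d_1)(B_{2h}-B_h)].$$
The left side is $\sqrt2h^2(Ea_0^2+o(1))$. By Hölder's inequality, the right side is $O\big(h^{3/2}(E|a_{2h}-a_0|^q)^{1/q}\big)=o(h^2)$. This contradicts $Ea_0^2>0$. □
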